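# The shape of score confidence regions in linear mixed models

Claude

*Autonomous unpublished manuscript*

## Abstract

Score confidence regions for the covariance parameters of a Gaussian linear mixed model often contain the true parameter with near-nominal probability, even at the boundary. We ask what else they contain. We first show that a region with asymptotically correct coverage can be disconnected with probability tending to one. We then give a finite-sample condition that rules this out when the mean is known or the restricted likelihood is used.

The condition involves only the number $r$ of covariance parameters and the supremum $a_*$, over the parameter set, of a norm ratio introduced by Ekvall and Bottai. There is a universal $c>0$ such that, if $ra_*^2\le c$, then with probability at least $1-2\exp(-c/a_*^2)$ all score regions with critical value at most $c/a_*^2$ are compact and convex. If $ra_*^2\to0$, a region of fixed level is asymptotically the intersection of the parameter set with an ellipsoid computed from the data. As a condition on all models, the threshold is sharp up to the constant. We bound $a_*$ for independent clusters with well-conditioned designs, and for unbalanced two-way layouts in which no cell dominates its row or column.

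## 1 Introduction

A confidence region is useful if it includes the true parameter and excludes values far from it. The first property concerns a test-statistic at one point. The second concerns the same statistic on the whole parameter set, and it is particularly delicate for score statistics. These vanish at every root of the likelihood equations, however poorly that root fits the data (Freedman, 2007), and in mixed models there can be several roots (Gross et al., 2012).

Consider the model
$$Y=X\beta+ZU+E,\qquad U\sim N\{0,\Psi(\psi)\},\quad E\sim N(0,\psi_rI_n),\tag{1}$$
where $X\in\mathbb R^{n\times p}$ and $Z\in\mathbb R^{n\times q}$ are fixed, $U$ and $E$ are independent, and $\Psi$ is linear in $\psi_1,\dots,\psi_{r-1}$. Write $\Sigma(v)=Z\Psi(v)Z^{\mathsf T}+v_rI_n$ for $v\in\mathbb R^r$, and let $\mathbb P$ be the parameter set for $\psi$. Take $\beta=0$ to be known for the moment. With $S$ the score and $\mathcal I$ the Fisher information, the regions of interest are
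$$\mathcal C(t)=\{\psi\in\mathbb P:T^S(\psi)\le t\},\qquad T^S(\psi)=S(\psi)^{\mathsf T}\mathcal I(\psi)^{-1}S(\psi).$$
Usually $t=c_{r,1-\alpha}$, the $(1-\alpha)$th quantile of $\chi^2_r$.

Ekvall and Bottai (2025) control the coverage of these regions through
$$a(v,\psi)=\frac{\|A(v,\psi)\|}{\|A(v,\psi)\|_F},\qquad A(v,\psi)=\Sigma(\psi)^{-1/2}\Sigma(v)\Sigma(\psi)^{-1/2},$$
a ratio of spectral and Frobenius norms. Put
$$\bar a(\psi)=\sup_{v\ne0}a(v,\psi),\qquad a_*=\sup_{\psi\in\mathbb P}\bar a(\psi).$$
For fixed $r$, their results give asymptotically correct coverage whenever $\bar a(\psi_0)\to0$ at the true parameter $\psi_0$.

We show that the same ratio governs the shape of $\mathcal C(t)$, with two differences. It is not enough for the ratio to be small at the truth (Section 2), and it has to be weighed against the number of parameters. If $ra_*^2$ is small, then with high probability the region is compact, convex and nearly a truncated ellipsoid (Theorem 2). The constants do not depend on the sample size, the design or the true parameter. With $ra_*^2$ near $3/4$, the region can be unbounded and non-convex although its coverage is asymptotically correct (Proposition 2).

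The closest earlier results are local or use replicates. For fixed $r$ and $\bar a(\psi_0)\to0$, Shedden and Ekvall (2026) prove existence and uniqueness of a root of a nuisance score near the truth. Their general coverage theorem assumes that this root is the one used, which they verify for the global maximizer when clusters share a design. For independent and identically distributed vectors, Zwiernik et al. (2017) find a set on which the log-likelihood is concave and which, with high probability, contains the truth and the maximizer. They need more replicates than coordinates, and other roots may lie outside their set. Dietrich (1991) gives conditions for asymptotic unimodality in a spatial model. We know of no earlier result that determines the global shape of score regions in general mixed models. Our main tool is a maximal inequality for Gaussian likelihood ratios that is free of $n$ and of the design (Lemma 2).

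## 2 Background on coverage and shape

Let $\|v\|_\psi=\{v^{\mathsf T}\mathcal I(\psi)v\}^{1/2}$. Because $\Sigma$ is linear,
$$\mathsf E_{\psi_0}S(\psi)=\mathcal I(\psi)(\psi_0-\psi).$$
Thus the expected score has a single root, and the standardized score at $\psi$ has a mean of length $\|\psi-\psi_0\|_\psi$. This suggests that a fixed distant $\psi$ is likely to be rejected. A confidence region, however, retains every value that is not rejected, including values that depend on the data. The next example shows that the distinction matters. All proofs are in the Supplementary material at the end of the paper.

**Example 1.** Suppose $Y_i=Z_iU_i+E_i$ independently for $i\in\{0,\dots,m\}$. Here $U_i\sim N(0,\Psi_1)$ with $\Psi_1\in\mathbb R^{2\times2}$ unstructured, and the error variance is $\psi_4$. One cluster is much more informative than the others:
$$Z_0=mI_2,\qquad Z_i=(1+m^{-2})^{-1/2}[I_2,0]^{\mathsf T}\in\mathbb R^{3\times2}\quad(i\ge1).$$
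The factor multiplying $[I_2,0]^{\mathsf T}$ only simplifies calculations. The true parameter has $\Psi_1=I_2$ and $\psi_4=1$, so it is far from the boundary.

**Proposition 1.** *In Example 1, as $m\to\infty$, $\bar a(\psi_0)=O(m^{-1/2})$ and the coverage probability of $\mathcal C(c_{4,1-\alpha})$ at $\psi_0$ tends to $1-\alpha$. Nevertheless, for every fixed $t>0$, with probability tending to one $\mathcal C(t)$ is disconnected and contains a point with $\psi_4=3/2+o_{\mathrm P}(1)$.*

At that point, $\Psi_1$ is nearly singular and its leading eigenvector is nearly parallel to $Y_0$. The score from this one cluster then cancels the score from all the others.

## 3 Model and test-statistic

We assume throughout that $Y\sim N\{0,\Sigma(\psi_0)\}$ with $\psi_0\in\mathbb P$, and that:

**(A)** The map $v\mapsto\Sigma(v)$ is linear and injective, and $\mathbb P$ is a convex, relatively closed subset of $\{\psi:\Sigma(\psi)>0\}$.

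Injectivity is identifiability. In (1) we take $\mathbb P=\{\psi:\Psi(\psi)\ge0,\ \psi_r>0\}$, which is relatively closed if $Z$ has rank less than $n$. Otherwise we add its limit points with $\psi_r=0$ and $\Sigma(\psi)>0$. By continuity, this does not change $a_*$.

The score and information satisfy
$$2v^{\mathsf T}S(\psi)=Y^{\mathsf T}\Sigma(\psi)^{-1}\Sigma(v)\Sigma(\psi)^{-1}Y-\operatorname{tr}A(v,\psi),\qquad 2\|v\|_\psi^2=\|A(v,\psi)\|_F^2.\tag{2}$$
Call $\psi\in\mathbb P$ *stationary* if $(\psi'-\psi)^{\mathsf T}S(\psi)\le0$ for all $\psi'\in\mathbb P$. Roots of the score are stationary. So are local maximizers of the log-likelihood $\ell$, including those on the boundary.

When $\beta$ is unknown and $X$ has rank $p$, let the columns of $O$ be an orthonormal basis for the orthogonal complement of the column space of $X$. The restricted likelihood is that of $O^{\mathsf T}Y\sim N\{0,\tilde\Sigma(\psi)\}$, where $\tilde\Sigma=O^{\mathsf T}\Sigma O$. Our results apply to it with $\tilde\Sigma$ in place of $\Sigma$. We write $\tilde a_*$ for the corresponding supremum.

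**Lemma 1.** *If $pa_*^2\le1/4$, then $\tilde\Sigma(\cdot)$ is injective and $\tilde a_*^2\le2a_*^2$.*

Below, $c$ and $C$ denote positive universal constants.

## 4 Approximate shapes

### 4.1 Finite-sample bounds and asymptotic ellipsoids

The set $\mathbb P$ is in general unbounded, and the eigenvalues of $\Sigma(\psi)$ can lie on arbitrarily many scales. Direct covering arguments therefore bring in $n$ or the conditioning of the design. The following inequality avoids both.

Let $V(z)=\sum_{j=1}^rz_jV_j$ for real symmetric $n\times n$ matrices $V_j$. For real positive definite $2\times2$ matrices $G_1$ and $G_2$, let $p_i(\lambda)=[1,\lambda]G_i[1,\lambda]^{\mathsf T}$, and put $Q_z=p_2\{V(z)\}p_1\{V(z)\}^{-1}$. With $R\sim N(0,I_n)$, define
$$L_z=\det(Q_z)^{1/2}\exp\{-R^{\mathsf T}(Q_z-I)R/2\},\qquad \omega_\epsilon(z)=\frac{\det\{I+V(z)^2\}}{\det\{I+(1+\epsilon)V(z)^2\}}.$$

**Lemma 2.** *If $G_1$ and $G_2$ have condition numbers at most $b$, then for every $\epsilon\in(0,1]$,*
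$$\mathsf E\sup_{z\in\mathbb R^r}\omega_\epsilon(z)L_z\le(16b^5/\epsilon)^r.$$

Here $L_z$ is the likelihood ratio of $N(0,Q_z^{-1})$ to $N(0,I_n)$, so the left-hand side is a weighted version of the integral of Shtarkov (1987). The proof lets $z$ be complex. It then uses two classical ideas: the mean value inequality on complex submanifolds, and the integration formula of Duistermaat and Heckman (1982).

Lemma 2 gives a lower bound on the score statistic that needs no condition on the design.

**Theorem 1.** *Assume (A) and let $x\ge r$. With probability at least $1-e^{-x}$, the following holds simultaneously for all $\psi\in\mathbb P$. If $\Delta=\|\psi-\psi_0\|_\psi\ge2^{19}x^{1/2}$ and $a=a(\psi-\psi_0,\psi)\le2^{-5}x^{-1/2}$, then*
$$(\psi_0-\psi)^{\mathsf T}S(\psi)\ge\frac{2^{-8}\Delta^2}{(1+a\Delta)^{1/2}},\qquad T^S(\psi)\ge\frac{2^{-16}\Delta^2}{1+a\Delta}.$$

Thus a distant value can have a small score statistic only if the norm ratio is large at that value.

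To describe the region, let $\hat\psi$ be the maximum likelihood estimator over $\mathbb P$, and define
$$\check\psi=\hat\psi+\mathcal I(\hat\psi)^{-1}S(\hat\psi),\qquad \mathcal E(s)=\{\psi\in\mathbb P:\|\psi-\check\psi\|_{\hat\psi}\le s\}.$$
The center $\check\psi$ may lie outside $\mathbb P$. It is a one-step estimator of the kind used near boundaries by Ketz (2018).

**Theorem 2.** *There are universal $c$ and $C$ such that, if (A) holds and $r\le x\le c/a_*^2$, then with probability at least $1-2e^{-x}$:*

1. *The likelihood has exactly one stationary point $\hat\psi$ in $\mathbb P$. It is the global maximizer, and $\|\hat\psi-\psi_0\|_{\psi_0}\le Cx^{1/2}$.*
2. *For every $t\in[0,x]$, the set $\mathcal C(t)$ is compact and convex, possibly empty.*
3. *For every $t\in[0,x]$,*
$$\mathcal E(t^{1/2}-Ca_*x)\subseteq\mathcal C(t)\subseteq\mathcal E(t^{1/2}+Ca_*x).$$

Taking $x=c/a_*^2$ gives the finite-sample statement in the abstract. If $\hat\psi$ is interior, then $\check\psi=\hat\psi$ and $\mathcal E(t^{1/2})$ is a Wald region. If $\hat\psi$ is on the boundary, the score region differs from the Wald region, to first order, by a shift of center.

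The next result follows on taking $x=r(ra_*^2)^{-1/4}$, since $c_{r,1-\alpha}/r$ is bounded away from zero and infinity.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and consider a sequence of models satisfying (A) with $ra_*^2\to0$. There is an $\varepsilon=O\{(ra_*^2)^{1/4}\}$ such that, with probability tending to one uniformly in $\psi_0\in\mathbb P$, the region $\mathcal C(c_{r,1-\alpha})$ is compact and convex, and*
$$\mathcal E\{(1-\varepsilon)c_{r,1-\alpha}^{1/2}\}\subseteq\mathcal C(c_{r,1-\alpha})\subseteq\mathcal E\{(1+\varepsilon)c_{r,1-\alpha}^{1/2}\}.$$

### 4.2 Independent clusters

Suppose $Y_i=X_i\beta+Z_iU_i+E_i$ independently for $i\in\{1,\dots,m\}$, with $U_i\sim N(0,\Psi_1)$ and $\Psi_1\in\mathbb R^{q_1\times q_1}$ unstructured. Then $r=q_1(q_1+1)/2+1$.

The bound on $a(v,\psi)$ in Theorem 3 of Ekvall and Bottai (2025) grows with the ratio of the random effect variances to the error variance, so it does not control $a_*$. Shedden and Ekvall (2026, Proposition 3) give a parameter-free bound when clusters share a design. We show that the assumptions of Ekvall and Bottai already suffice for one.

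**Theorem 3.** *Suppose $n/(mq_1)\ge c_1>1$ and that the eigenvalues of every $Z_i^{\mathsf T}Z_i$ lie in $[c_2^{-1},c_2]$. Then*
$$a_*\le m^{-1/2}\{c_2^2+(1+c_2^2)(c_1-1)^{-1/2}\}.$$

Together with Lemma 1, this gives the following.

**Corollary 2.** *If the assumptions of Theorem 3 hold with fixed $c_1$ and $c_2$, and $(q_1^2+p)/m\to0$, then the conclusion of Corollary 1 holds for the restricted score region.*

In Example 1, only one cluster violates the eigenvalue condition.

### 4.3 Crossed random effects

Theorem 2 does not require that the data split into independent vectors. For complete crossed layouts, Theorem 4 of Ekvall and Bottai (2025) bounds $a_*$ and $\tilde a_*$ directly. We add a bound for layouts with unequal and empty cells.

Suppose there are two crossed random intercepts, with variances $\psi_1$ and $\psi_2$, and $n_{ij}\ge0$ observations in cell $(i,j)$. Let $n_{i+}>0$ and $n_{+j}>0$ be the row and column totals. Define an effective number of levels by
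$$\nu=\min\left\{\frac{\sum_in_{i+}^2}{\max_in_{i+}^2},\ \frac{\sum_jn_{+j}^2}{\max_jn_{+j}^2}\right\}.$$

**Theorem 4.** *If $n_{ij}\le\min(n_{i+},n_{+j})/3$ for all $i$ and $j$, then $a_*\le27\nu^{-1/2}$. Consequently, if also $(1+p)/\nu\to0$, the conclusion of Corollary 1 holds for the restricted score region.*

With at most one observation per cell, the condition says only that each level is observed at least three times.

Crossed layouts also show that the factor $r$ in Theorem 2 is needed.

**Proposition 2.** *Consider the restricted likelihood for a complete layout with a common mean, one observation per cell, and $r-1$ crossed random intercepts with $l$ levels each. Let $l\to\infty$ and $r=\lceil3l/4\rceil$. Then $r\tilde a_*^2\to3/4$, and the coverage probability of $\mathcal C(c_{r,1-\alpha})$ tends to $1-\alpha$ uniformly on $\mathbb P$. Yet if $\psi_0=[1,\dots,1]^{\mathsf T}$, the region is unbounded and non-convex with probability tending to one.*

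## 5 Final remarks

Theorem 2 justifies a common way of computing score regions. On its event, a search outward from any point of the region can stop at the first crossing of the critical value, because no other component exists.

Part 1 of the theorem also applies to the slice $\mathbb P=\{\psi:\psi_1=\psi_{01},\ \tilde\Sigma(\psi)>0\}$. If $r$ is fixed and the supremum of the norm ratio over this slice tends to zero, then with probability tending to one the nuisance score has a single root there. That root has the rate of convergence assumed by Shedden and Ekvall (2026).

Our constants are far from optimized and should not be used to choose sample sizes. Proposition 2 shows sharpness over the class of models, not that small $ra_*^2$ is necessary in every design. The proofs rely on normality, and we have not treated joint regions for $(\beta,\psi)$.

## Supplementary material

### S1 A geometric inequality

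Write $CN(0,\Omega)$ for the circular complex normal distribution, and $^*$ for conjugate transposition. We use the following fact. If $\mathcal X$ is a closed complex submanifold of a complex Euclidean space, of complex dimension $k$, then for $\xi_0\in\mathcal X$, $s>0$ and entire $f$,
$$\int_{\mathcal X\cap\{\|\xi-\xi_0\|<s\}}|f|^2\,d\mathrm{vol}\ge\frac{\pi^ks^{2k}}{k!}|f(\xi_0)|^2.$$
This is the mean value inequality for nonnegative subharmonic functions on minimal submanifolds (Colding and Minicozzi, 2011, Chapter 1). It applies because complex submanifolds are minimal and $|f|^2$ is subharmonic on them.

Take $f(\xi)=\exp\{(y-\xi_0)^*(\xi-\xi_0)\}$ and integrate against $2se^{-s^2}ds$. This gives, for every $y$,
$$\sup_{\xi_0\in\mathcal X}e^{-\|\xi_0-y\|^2}\le\pi^{-k}\int_{\mathcal X}e^{-\|\xi-y\|^2}d\mathrm{vol}(\xi).\tag{3}$$

Let $V:\mathbb C^r\to\mathbb C^{N\times N}$ be linear, and let $\Gamma_z$ be the $2N\times N$ matrix with $\Gamma_zw=(w,V(z)w)$. For Hermitian positive definite $G$, put $\|y\|_G^2=y^*Gy$ and
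$$d_G(z)=\det(\Gamma_z^*G\Gamma_z),\qquad\tau_G(y,z)=\min_{w\in\mathbb C^N}\|y-\Gamma_zw\|_G^2.$$
For $\epsilon\in(0,1]$, let $J=\operatorname{bdiag}\{I_N,(1+\epsilon)I_N\}$ and $\omega_\epsilon=d_I/d_J$. This extends the earlier definition of $\omega_\epsilon$ to complex $z$.

**Lemma S1.** *Let $0<G'\le G$ and $\zeta\sim CN(0,G'^{-1}-G^{-1})$. Then*
$$\mu(z):=\mathsf Ee^{-\tau_G(\zeta,z)}=\frac{\det(G')\,d_G(z)}{\det(G)\,d_{G'}(z)}.\tag{4}$$
*If $\mu\le\gamma\omega_\epsilon$ on $\mathbb C^r$ for a constant $\gamma$, then with $K=2\|G\|\|G'^{-1}\|$,*
$$\mathsf E\sup_{z\in\mathbb C^r}e^{-\tau_G(\zeta,z)}\le\gamma(K/\epsilon)^r.$$

*Proof.* Convolution of normal distributions gives
$$\mathsf Ee^{-\|\xi-\zeta\|_G^2}=\{\det(G')/\det(G)\}e^{-\|\xi\|_{G'}^2}.\tag{5}$$
Setting $\xi=\Gamma_zw$ and integrating over $w$ gives (4).

*Step 1: from a supremum to an integral.* Fix $\eta>0$. Define the Hermitian $r\times r$ matrix $\Theta_G(w,z)$ by
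$$v^*\Theta_G(w,z)v=\tau_G\{(0,V(v)w),z\}.$$
The map $(w,z)\mapsto(G^{1/2}\Gamma_zw,\eta^{1/2}z)$ parameterizes a closed complex submanifold of dimension $N+r$, because up to an invertible linear map its image is the graph of $(w,z)\mapsto V(z)w$. By the Schur complement formula, its volume element is $d_G(z)\det\{\Theta_G(w,z)+\eta I\}\,dw\,dz$. Let
$$h(G,G',z)=\mathsf E\det\{\Theta_G(w,z)+\eta I\},\qquad w\sim CN\{0,(\Gamma_z^*G'\Gamma_z)^{-1}\}.$$
Apply (3) with $y=(G^{1/2}\zeta,0)$, take expectations, and use (5) and (4):
$$\mathsf E\sup_ze^{-\tau_G(\zeta,z)-\eta\|z\|^2}\le\pi^{-r}\int_{\mathbb C^r}\mu(z)h(G,G',z)e^{-\eta\|z\|^2}dz.\tag{6}$$

*Step 2: comparison.* Since $\tau_G\le\|G\|\tau_I$, we have $\Theta_G\le\|G\|\Theta_I$. By the Cauchy–Binet formula, $\det\{\|G\|\Theta_I(w,z)+\eta I\}$ is a sum of squared moduli of holomorphic polynomials in $w$. Such a polynomial $f$ satisfies $\mathsf Ef(w+w')=f(w)$ for circular normal $w'$ and fixed $w$. By Jensen's inequality, the expected determinant is therefore nondecreasing in the covariance matrix of $w$.

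As $J\le2\|G'^{-1}\|G'$, we have $(\Gamma_z^*G'\Gamma_z)^{-1}\le2\|G'^{-1}\|(\Gamma_z^*J\Gamma_z)^{-1}$. Because $\Theta_I$ is quadratic in $w$ and $K\ge1$,
$$h(G,G',z)\le K^rh(I,J,z).\tag{7}$$

*Step 3: an exact integral.* We claim that
$$\pi^{-r}\int_{\mathbb C^r}\omega_\epsilon(z)h(I,J,z)e^{-\epsilon\eta\|z\|^2}dz=\epsilon^{-r}.\tag{8}$$
This is an instance of the Duistermaat–Heckman formula, and we prove it directly.

Write $\xi=(w,z)$, with Wirtinger derivatives $\partial_j$ and $\bar\partial_j$. Let $\mathcal D=\sum_j\lambda_j\xi_j\partial_j$, where $\lambda_j=1$ for coordinates of $w$ and $\lambda_j=\epsilon$ for coordinates of $z$. For $s\in[0,1]$, put
$$\phi_s=(1-s)(\|\Gamma_zw\|^2+\eta\|z\|^2)+s\|\xi\|^2,\qquad H_{jk}=\partial_j\bar\partial_k\phi_s,\qquad \mathcal J(s)=\int e^{-\mathcal D\phi_s}\det(H)\,d\xi.$$
At $s=0$ we have $\mathcal D\phi_0=\|\Gamma_zw\|_J^2+\epsilon\eta\|z\|^2$ and $\det H=d_I\det(\Theta_I+\eta I)$. So the left-hand side of (8) is $\pi^{-N-r}\mathcal J(0)$. Also $\mathcal J(1)=\pi^{N+r}\epsilon^{-r}$, and it remains to show that $\mathcal J$ is constant.

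The polynomial $\mathcal D\phi_s$ is real and at least $\epsilon\min(1,\eta)\|\xi\|^2$. We may therefore differentiate under the integral and integrate by parts. The cofactors $H^{jk}$ of $H$ satisfy Piola's identity, $\sum_k\bar\partial_kH^{jk}=0$. With $\dot\phi=\phi_1-\phi_0$, it follows that
$$\mathcal J'(s)=\int e^{-\mathcal D\phi_s}\Big\{-\mathcal D\dot\phi\,\det H+\sum_{j,k}H^{jk}(\bar\partial_k\mathcal D\phi_s)\,\partial_j\dot\phi\Big\}d\xi.$$
Now $\bar\partial_k\mathcal D\phi_s=\sum_i\lambda_i\xi_iH_{ik}$ and $\sum_kH^{jk}H_{ik}=\delta_{ij}\det H$. Hence the integrand vanishes, which proves (8).

Finally, combine (6)–(8) with $\mu\le\gamma\omega_\epsilon$ and $\epsilon\le1$, and let $\eta\downarrow0$ using monotone convergence. ∎

### S2 Proof of Lemma 2

Let $f_z$ be the density of $N(0,Q_z^{-1})$. The expectation in the lemma is $\int\sup_z\omega_\epsilon(z)f_z(y)\,dy$, which is unchanged if $G_1$ or $G_2$ is multiplied by a positive constant. So assume that $I\le G_1\le bI$ and that $G_1^{-1}G_2$ has eigenvalues $1$ and $\kappa\in[1,b^2]$.

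The integral is at most $\iint\sup_z\omega_\epsilon(z)f_z(y)f_z(y')\,dy'\,dy$. With $R_c\sim CN(0,I_n)$, the latter equals
$$\mathsf E\sup_{z\in\mathbb R^r}\omega_\epsilon(z)\det(Q_z)\exp\{-R_c^*(Q_z-I)R_c\}.\tag{9}$$

Identify $G_i$ with $G_i\otimes I_n$, and consider three pairs $(G,G')$:
$$(G_1,G_2/\kappa),\qquad(G_2,G_1),\qquad(I,J/(1+\epsilon)).$$
Let $\zeta_1,\zeta_2,\zeta_3$ be independent normal vectors associated with these pairs as in Lemma S1, and let $\tau_1,\tau_2,\tau_3$ be the corresponding squared distances. By (4), for all complex $z$,
$$\mu_1=d_{G_1}/d_{G_2},\qquad\mu_2=\kappa^{-n}d_{G_2}/d_{G_1},\qquad\mu_3=\omega_\epsilon.$$
We can write $\omega_\epsilon=\prod_i(1+\epsilon h_i)^{-1}$, where the $h_i\in[0,1]$ are the eigenvalues of $V^*V(I+V^*V)^{-1}$. Since $(1+s/4)^3\le1+s$ on $[0,1]$,
$$\mu_1\mu_2\mu_3=\kappa^{-n}\omega_\epsilon\le\kappa^{-n}\omega_{\epsilon/4}^3.$$

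Apply Lemma S1 to $\operatorname{bdiag}(V,V,V)$ and the direct sum of the three pairs, with $\epsilon/4$ in place of $\epsilon$. Here $\|G\|\le b^3$ and $\|G'^{-1}\|\le2b^2$, so
$$\mathsf E\sup_ze^{-\tau_1-\tau_2-\tau_3}\le\kappa^{-n}(16b^5/\epsilon)^r.$$
Restricting to real $z$, and moving the expectation over $(\zeta_2,\zeta_3)$ inside the supremum, can only decrease the left-hand side. For real $z$ we have $\mu_2=\kappa^{-n}\det Q_z$. Thus
$$\mathsf E\sup_{z\in\mathbb R^r}\omega_\epsilon(z)\det(Q_z)e^{-\tau_1}\le(16b^5/\epsilon)^r.$$

It remains to identify $\tau_1$. Choose a real $2\times2$ matrix $P$ with $G_1=P^{\mathsf T}P$ and $G_2=P^{\mathsf T}\operatorname{diag}(1,\kappa)P$. We may take $\zeta_1=P^{-1}((\kappa-1)^{1/2}R_c,0)$. For real $z$, the two blocks $F_1,F_2$ of $P\Gamma_z$ are commuting symmetric matrices, with $p_1(V)=F_1^2+F_2^2$ and $p_2(V)=F_1^2+\kappa F_2^2$. Therefore
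$$\tau_1=\min_w\{\|(\kappa-1)^{1/2}R_c-F_1w\|^2+\|F_2w\|^2\}=(\kappa-1)R_c^*F_2^2(F_1^2+F_2^2)^{-1}R_c=R_c^*(Q_z-I)R_c.$$
This gives the required bound on (9). ∎

### S3 Proof of Theorem 1

Let $R=\Sigma(\psi_0)^{-1/2}Y$, $z=\psi-\psi_0$, $V=V(z)=A(z,\psi_0)$ and $B=(I+V)^{-1}-I$. If $V$ has eigenvalues $\lambda_i$, then $B$ has eigenvalues $e_i=-\lambda_i/(1+\lambda_i)$. These are also the eigenvalues of $A(\psi_0-\psi,\psi)$. Thus $D=\|B\|_F=2^{1/2}\Delta$ and $\|B\|=aD$. By (2),
$$F:=2(\psi_0-\psi)^{\mathsf T}S(\psi)=R^{\mathsf T}(B+B^2)R-\operatorname{tr}B.$$

*An auxiliary likelihood ratio.* For $u\in\{2^{15},2^{16},\dots\}$, let
$$\theta=u^{-3/2},\qquad\epsilon=u^{-3},\qquad g(e)=\frac{e+e^2/2}{1+e^2/u^2}.$$
With $s_1=1+\lambda$ and $s_2=-\lambda$, put $p_1=s_1^2+s_2^2/u^2$ and $p_2=p_1+\theta(s_1s_2+s_2^2/2)$. Then $Q_z=I+\theta g(B)$.

As quadratic forms in $(s_1,s_2)$, both $p_1$ and $p_2$ have eigenvalues in $[u^{-2},2]$. The linear map $(1,\lambda)\mapsto(s_1,s_2)$ has squared condition number less than $7$. So Lemma 2 applies with $b=14u^2$, and $16b^5/\epsilon\le u^{14.6}$.

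Use Markov's inequality with failure probability $e^{-x}/u$ and sum over $u$. With probability at least $1-e^{-x}$, for all $u$ and $z$,
$$\log\{\omega_\epsilon(z)L_z\}\le14.6\,r\log u+x+\log u\le16x\log u.$$
Since $\lambda_i^2/(1+\lambda_i^2)\le2e_i^2$, we have $-\log\omega_\epsilon\le2u^{-3}D^2$. Hence, on this event,
$$\theta R^{\mathsf T}g(B)R\ge\sum_i\log\{1+\theta g(e_i)\}-4u^{-3}D^2-32x\log u.\tag{10}$$

*A scalar bound.* Suppose $|e|\le u$. The identity $g(e)-e=e^2(1/2-e/u^2)/(1+e^2/u^2)$ gives
$$e+e^2/8\le g(e)\le e+e^2.$$
Because $|\theta e|\le1/2$ and the logarithm is concave,
$$\log\{1+\theta g(e)\}\ge\log(1+\theta e)+\log(1+\theta e^2/12)\ge\theta e-u^{-3}e^2+\frac{e^2}{u^2}\log(1+u^{1/2}/12).$$
Also $\log(1+u^{1/2}/12)-5/u\ge(\log u)/4$ for $u\ge2^{15}$. Substituting in (10), whenever $\|B\|\le u$,
$$\theta F\ge\theta R^{\mathsf T}g(B)R-\theta\operatorname{tr}B\ge\Big(\frac{D^2}{4u^2}-32x\Big)\log u.$$

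*Choice of $u$.* Given $\psi$, take the smallest admissible $u\ge\|B\|$, so that $u\le\max(2^{15},2aD)$. The assumptions on $\Delta$ and $a$ give $D^2/u^2\ge256x$. Therefore $\theta F\ge D^2(\log u)/(8u^2)\ge D^2/u^2$, that is, $F/2\ge\Delta^2u^{-1/2}$. Since $u\le2^{16}(1+a\Delta)$, the first inequality of the theorem follows. The second follows from $(\psi_0-\psi)^{\mathsf T}S(\psi)\le\Delta\,T^S(\psi)^{1/2}$. ∎

### S4 Proof of Theorem 2

In this section we use the coordinates $z=\mathcal I(\psi_0)^{1/2}(\psi-\psi_0)$ for $\ell$, $S$ and $\mathcal I$. This change leaves $T^S$ invariant. Let $V(z)=\sum_jz_jV_j=A(\psi-\psi_0,\psi_0)$ and $W=S(0)$. The next lemma uses the norm ratio only at the truth.

**Lemma S2.** *There are universal $C_0\ge4$ and $c_0\in(0,1/16]$ with the following property. Let $x\ge r$, $\rho\ge C_0x^{1/2}$ and $\delta=\bar a(\psi_0)\rho\le c_0$. With probability at least $1-e^{-x}$, $\|W\|\le\rho/4$ and, for all $\|z\|\le\rho$, we have $\|V(z)\|\le1/2$ and*
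$$\|\mathcal I(z)-I\|+\|\nabla^2\ell(z)+I\|+\|\nabla^2T^S(z)-2I\|\le C\delta,$$
$$\|S(z)-(W-z)\|+\big|T^S(z)^{1/2}-\|W-z\|\big|\le C\delta\rho.$$

*Proof.* Write $\bar a=\bar a(\psi_0)$, $R=\Sigma(\psi_0)^{-1/2}Y$ and $\Lambda_{jk}=R^{\mathsf T}V_jV_kR/2$. For a real unit vector $z$, $\|V(z)\|_F^2=2$ and $\|V(z)\|\le2^{1/2}\bar a$. The variables $z^{\mathsf T}W$ and $z^{\mathsf T}(\Lambda-I)z$ are centered quadratic forms in $R$, with matrices $V(z)/2$ and $V(z)^2/2$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $|R^{\mathsf T}AR-\operatorname{tr}A|\le C(\|A\|_Fs^{1/2}+\|A\|s)$ except with probability at most $2e^{-s}$. Apply it with $s=5x$ on a $1/4$-net of the unit sphere with at most $9^r$ points. Since $\bar ax^{1/2}\le1$, except with probability at most $4\cdot9^re^{-5x}\le e^{-x}$,
$$\|W\|\le Cx^{1/2}\le\rho/4,\qquad\|\Lambda-I\|\le C\bar ax^{1/2}\le C\delta.$$

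Now let $z$ be complex with $\|z\|\le4\rho$. Then $\|V\|_F^2=2\|z\|^2$, $\|V\|\le2\bar a\|z\|\le8\delta$, and $\|VR\|^2=2z^*\Lambda z\le C\rho^2$. With $M=(I+V)^{-1}$, the log-likelihood has the holomorphic extension
$$\ell(z)=\ell(0)+W^{\mathsf T}z-z^{\mathsf T}z/2+f(z),$$
$$f(z)=-z^{\mathsf T}(\Lambda-I)z+\frac12\sum_{k\ge3}\frac{(-1)^k}{k}\operatorname{tr}(V^k)+\frac12(VR)^{\mathsf T}VM(VR).$$
The preceding bounds give $|f|\le C\delta\rho^2$. The extension $\mathcal I_{jk}(z)=\operatorname{tr}(MV_jMV_k)/2$ satisfies $\|\mathcal I(z)-I\|\le C\|M-I\|\le C\delta$.

By Cauchy's estimates, $\|S(z)-(W-z)\|=\|\nabla f\|\le C\delta\rho$ for complex $\|z\|\le3\rho$. On that ball $S^{\mathsf T}\mathcal I^{-1}S$ is holomorphic, for small $c_0$, and within $C\delta\rho^2$ of $(W-z)^{\mathsf T}(W-z)$. Cauchy's estimates for second derivatives give the two Hessian bounds on $\|z\|\le\rho$. The last bound follows from $T^S=\|\mathcal I^{-1/2}S\|^2$ for real $z$. ∎

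To prove Theorem 2, take $\rho=\max(C_0,2^{20})x^{1/2}$ and $\mathcal B=\{z:\|z\|\le\rho\}$. By choosing $c$ small, we can make $a_*\rho$ as small as needed. We work on the events of Theorem 1 and Lemma S2. Since $\Sigma>0$ on $\mathcal B$, assumption (A) shows that $\mathbb P\cap\mathcal B$ is compact and convex.

*Outside $\mathcal B$.* The quantity $\Delta=\|\psi-\psi_0\|_\psi$ increases along rays from $\psi_0$, because $|s\lambda/(1+s\lambda)|$ increases in $s\ge0$ while $1+s\lambda>0$. On the boundary of $\mathcal B$, $\|V\|\le1/2$ gives $\Delta\ge\rho/2$. Hence Theorem 1 applies to every $\psi\in\mathbb P\setminus\mathcal B$, and there
$$(\psi_0-\psi)^{\mathsf T}S(\psi)>0,\qquad T^S(\psi)\ge\frac{2^{-16}(\rho/2)^2}{1+a_*\rho/2}>x.$$
So $\mathcal B$ contains all stationary points and all of $\mathcal C(x)$. Moreover, outside $\mathcal B$ the log-likelihood decreases along rays from $\psi_0$.

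*Inside $\mathcal B$.* By Lemma S2, $\ell$ is strictly concave on $\mathcal B$. Its unique maximizer on $\mathbb P\cap\mathcal B$ is therefore the global maximizer and the only stationary point. This proves part 1. Part 2 holds because $T^S$ is continuous and convex on $\mathcal B$.

For part 3, Lemma S2 gives $\|\mathcal I(\hat z)-I\|\le C\delta$ and $\|\check z-W\|\le C\delta\rho$. In particular $\|\check z\|\le\rho/2$, and $\mathcal E(x^{1/2})\subseteq\mathcal B$. On $\mathcal B$, both $T^S(\psi)^{1/2}$ and $\|\psi-\check\psi\|_{\hat\psi}$ are within $C\delta\rho\le Ca_*x$ of $\|z-W\|$. The two inclusions follow. ∎

### S5 Bounds on the norm ratio

*Proof of Lemma 1.* The restricted counterpart of $A=A(v,\psi)$ is $\tilde A=O_\psi^{\mathsf T}AO_\psi$, where $O_\psi=\Sigma(\psi)^{1/2}O\tilde\Sigma(\psi)^{-1/2}$ has orthonormal columns. In a suitable orthonormal basis, $\tilde A$ results from deleting $p$ rows and $p$ columns of $A$, each of norm at most $\|A\|$. Thus
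$$\|\tilde A\|\le\|A\|,\qquad\|A\|_F^2-2p\|A\|^2\le\|\tilde A\|_F^2\le\|A\|_F^2.\tag{11}$$
If $pa_*^2\le1/4$, then $\|\tilde A\|_F^2\ge\|A\|_F^2/2$, and both claims follow. ∎

*Proof of Theorem 3.* Fix $v$ and $\psi$. Put $s=|v_r|/\psi_r$, $F=\|A(v,\psi)\|_F$, and $\Omega_i(v)=\Psi_1(v)+v_r(Z_i^{\mathsf T}Z_i)^{-1}$. The eigenvalues of $A(v,\psi)$ are those of the $m$ matrices
$$A_i=\Omega_i(\psi)^{-1/2}\Omega_i(v)\Omega_i(\psi)^{-1/2},$$
together with $n-mq_1\ge(c_1-1)m$ copies of $v_r/\psi_r$. Hence
$$\min_j\|A_j\|\le m^{-1/2}F,\qquad s\le\{(c_1-1)m\}^{-1/2}F.$$

Let $b_i=\max_{y\ne0}|y^{\mathsf T}\Psi_1(v)y|/\{y^{\mathsf T}\Omega_i(\psi)y\}$. Then $|\,\|A_i\|-b_i|\le s$. Also $b_i\le c_2^2b_j$, because $\Omega_j(\psi)\le c_2^2\Omega_i(\psi)$. It follows that
$$\|A(v,\psi)\|\le c_2^2\min_j\|A_j\|+(1+c_2^2)s,$$
which gives the result. ∎

*Proof of Theorem 4.* Put $s=|v_3|/\psi_3$ and $F=\|A(v,\psi)\|_F$, and let $Z_1,Z_2$ be the indicator matrices of the two factors. Every level has at least three observations, so each factor has at most $n/3$ levels. Applying the last inequality of (11) to the orthogonal complement of the columns of $[Z_1,Z_2]$ gives
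$$s\le(3/n)^{1/2}F\le\nu^{-1/2}F.$$

Next apply it to the orthogonal complement of the columns of $Z_2$. Let $\Pi$ be the projection onto that complement, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Q=Z_1^{\mathsf T}\Pi Z_1$, and let $f(\mu)=\mu/(\psi_1\mu+\psi_3)$. The triangle inequality gives
$$|v_1|\Big\{\sum_kf(\mu_k)^2\Big\}^{1/2}\le F+n^{1/2}s\le3F.\tag{12}$$

Order the row totals as $d_1\ge d_2\ge\cdots$, and let $D=\operatorname{diag}(d_i)$. Then $0\le Q\le D$ and
$$Q_{ii}=\sum_jn_{ij}(1-n_{ij}/n_{+j})\ge2d_i/3.$$
The leading $k\times k$ block of $D^{-1/2}QD^{-1/2}$ has eigenvalues in $[0,1]$ and trace at least $2k/3$. At least $k/2$ of those eigenvalues are therefore at least $1/3$, and the min–max principle gives $\mu_{\lceil k/2\rceil}\ge d_k/3$.

The function $f$ is increasing and concave with $f(0)=0$, so
$$\nu f(d_1)^2\le\sum_kf(d_k)^2\le18\sum_kf(\mu_k)^2.$$
Since $\Sigma(\psi)\ge\psi_1Z_1Z_1^{\mathsf T}+\psi_3I$, we have $\|Z_1^{\mathsf T}\Sigma(\psi)^{-1}Z_1\|\le f(d_1)$. By (12), the term of $A(v,\psi)$ involving $v_1$ has spectral norm at most $13\nu^{-1/2}F$. The same holds for $v_2$ by symmetry, and the term involving $v_3$ has norm at most $s$. Summing gives the bound. These inequalities also show that $F=0$ only if $v=0$, so (A) holds. The last claim follows from Lemma 1. ∎

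### S6 Proofs of the propositions

*Proof of Proposition 1.* Write $\sigma=\psi_4$ and $\Theta=\Psi_1+m^{-2}\sigma I_2$. After rescaling, the data consist of $w=Y_0/m\sim N(0,\Theta)$, $m$ vectors from $N(0,\Theta+\sigma I_2)$, and $m$ scalars from $N(0,\sigma)$, all independent. At the truth, $\|A(v,\psi_0)\|\le C\|v\|$ and $\|A(v,\psi_0)\|_F^2\ge cm\|v\|^2$. Thus $\bar a(\psi_0)=O(m^{-1/2})$. By Theorem 2 of Ekvall and Bottai (2025), the standardized score at $\psi_0$ is then asymptotically $N(0,I_4)$, which gives the claim about coverage.

Rotate the coordinates so that $w=[\|w\|,0]^{\mathsf T}$. The sample second moments of the $m$ vectors and the $m$ scalars are $\hat\Omega=2I_2+O_{\mathrm P}(m^{-1/2})$ and $\hat\sigma=1+O_{\mathrm P}(m^{-1/2})$. The statistic $T^S$ is invariant under smooth reparameterization, so write
$$\Theta=\begin{bmatrix}g&gb\\gb&gb^2+h\end{bmatrix}.$$
Up to a constant,
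$$2\ell=-\log g-\|w\|^2/g-\log h-\|w\|^2b^2/h+mf(g,b,h,\sigma),$$
$$f=-\log\det(\Theta+\sigma I)-\operatorname{tr}\{(\Theta+\sigma I)^{-1}\hat\Omega\}-\log\sigma-\hat\sigma/\sigma.$$

Set $\sigma=(\hat\Omega_{22}+\hat\sigma)/2$ and $g=\hat\Omega_{11}-\sigma$, which tend in probability to $3/2$ and $1/2$. At $(g,0,0,\sigma)$, the partial derivatives of $f$ are
$$f_g=f_\sigma=0,\qquad f_b=\frac{2g\hat\Omega_{12}}{\sigma(g+\sigma)}=O_{\mathrm P}(m^{-1/2}),\qquad f_h=\frac{\hat\Omega_{22}-\sigma}{\sigma^2}=\frac29+o_{\mathrm P}(1).$$
Using these values, define $h$ and $b$ by
$$\frac1h=mf_h+\frac{m^2f_b^2}{4\|w\|^2},\qquad b=\frac{mhf_b}{2\|w\|^2}.$$
Then $mh$, $(mh)^{-1}$ and $m^{1/2}b$ are all $O_{\mathrm P}(1)$. The smallest eigenvalue of $\Theta$ is at least $gh/\operatorname{tr}\Theta$, which exceeds $m^{-2}\sigma$ with probability tending to one. On that event the point $(g,b,h,\sigma)$ is in $\mathbb P$.

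By construction, the derivatives of $-\log h-\|w\|^2b^2/h$ in $b$ and $h$ are $-mf_b$ and $-mf_h$. Taylor's theorem therefore gives
$$2\nabla\ell(g,b,h,\sigma)=m\{\nabla f(g,b,h,\sigma)-\nabla f(g,0,0,\sigma)\}+O_{\mathrm P}(1)=mb\,\partial_b\nabla f(g,0,0,\sigma)+O_{\mathrm P}(1).$$
The limit of $f$, with $\hat\Omega=2I_2$ and $\hat\sigma=1$, is even in $b$. Its mixed second derivatives involving $b$ thus vanish at $b=0$. At $h=0$ it depends on $(g,b)$ only through $g(1+b^2)$, so its second derivative in $b$ at $(1/2,0,0,3/2)$ is $2gf_g=0$. Hence $\partial_b\nabla f(g,0,0,\sigma)=o_{\mathrm P}(1)$ and $\nabla\ell=o_{\mathrm P}(m^{1/2})$. Clusters $1,\dots,m$ alone contribute information at least $cmI_4$ near $(1/2,0,0,3/2)$. So $T^S=o_{\mathrm P}(1)$ at the constructed point.

Finally, apply Lemma S2 with $x=\log m$ and $\rho=C_0x^{1/2}$, so that $\delta\rho\to0$. The ball $\|z\|\le\rho$ shrinks to $\psi_0$ in the original coordinates. With probability tending to one, it lies in $\mathbb P$ and excludes the constructed point. It also contains $z=W$, where $T^S=o_{\mathrm P}(1)$, while $T^S\ge\rho^2/4>t$ on its boundary. Thus $\mathcal C(t)$ is disconnected. ∎

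*Proof of Proposition 2.* The eigenspaces of $\tilde\Sigma(\psi)$ can be taken to be the analysis of variance strata. For $j<r$, stratum $j$ has dimension $d_j=l-1$ and eigenvalue $\lambda_j=\psi_r+l^{r-2}\psi_j$. The residual stratum has eigenvalue $\lambda_r=\psi_r$ and, for large $l$, dimension $d_r\ge l-1$. Hence $\tilde a_*^2=1/(l-1)$. With $s_j$ the mean square in stratum $j$,
$$T^S=\sum_{j=1}^r\frac{d_j}{2}\Big(\frac{s_j}{\lambda_j}-1\Big)^2.$$

At the true parameter, the summands are independent and their distributions do not depend on that parameter. They have mean $1$, variance $2+12/d_j$ and bounded fourth moments. By Lyapunov's theorem, $(T^S-r)/(2r)^{1/2}\to N(0,1)$ in distribution. The same holds for $\chi_r^2$, which proves the claim about coverage.

Let $\psi_0=[1,\dots,1]^{\mathsf T}$. By chi-squared tail bounds, with probability tending to one every $s_j$ is within a factor of two of its mean, and then $s_j\ge s_r$ for all $j$. On that event, $\mathbb P$ contains the point $\lambda=s$, as well as the two rays obtained by increasing $\lambda_1$ alone or $\lambda_2$ alone.

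Since $c_{r,1-\alpha}/l\to3/4$, eventually
$$(l-1)/2<c_{r,1-\alpha}<l-1.$$
On each ray $T^S<(l-1)/2$, so the region is unbounded. At the midpoint of two points that tend to infinity along the two rays, $T^S\to l-1$. So the region is not convex. ∎
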